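# GAUSSIAN LIKELIHOOD INFERENCE AT OPTIMAL MATRIX-VECTOR COST VIA MULTILEVEL LANCZOS QUADRATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature is widely used to approximate Gaussian log-likelihoods. Its error typically grows with the dimension $n$, while statistical conclusions can turn on likelihood differences of order one. This paper determines how many matrix-vector products the inference itself requires. We consider zero-mean Gaussian data and an arbitrary family of covariance or precision matrices with eigenvalues in a known interval $[1,\kappa]$. We construct a randomized log-likelihood that costs $O(\sqrt\kappa/\varepsilon)$ products per evaluation in exact arithmetic, independently of $n$ and of the number of parameters. For every prior, the expected Kullback–Leibler divergence between the exact posterior and the resulting, slightly tempered, posterior is at most $\varepsilon$ times the mutual information between parameter and data. The same function gives valid finite-sample confidence sets, the classical risk bound for penalized likelihood up to a factor $1/(1-\varepsilon)$, and efficiency $1-\varepsilon$ in smooth families. Conversely, once $n$, $\kappa$, and $1/\varepsilon$ exceed absolute constants, every adaptive randomized algorithm with the posterior guarantee needs $\Omega(\min\{n,\sqrt\kappa/\varepsilon\})$ products, even for a family of two matrices.

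**Key words.** Lanczos quadrature, trace estimation, log-determinants, Gaussian processes, mutual information, matrix-vector complexity

**AMS subject classifications.** 65C05, 65F60, 65Y20, 62F15, 62M30

## 1. Introduction.

Fitting a Gaussian process or a Gaussian Markov random field to a data vector $z\in\mathbb R^n$ means comparing the members of a family of matrices $A(\xi)$. For large $n$, these matrices are often available only through products with vectors. Let $\mathcal A_\kappa$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[1,\kappa]$. We put $\sigma=-1$ if $A$ is the covariance matrix of the data and $\sigma=+1$ if it is the precision matrix. The data then have law $P_A=N(0,A^{-\sigma})$, and the log-likelihood is, up to a constant,

$$\ell(A)=-\tfrac12 z^\top A^\sigma z+\tfrac\sigma2\operatorname{tr}\log A. \tag{1}$$

We abbreviate $\ell(A(\xi))$ to $\ell(\xi)$.

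Ubaru, Chen, and Saad [19] analyzed stochastic Lanczos quadrature (SLQ) for (1) and used the resulting likelihood curves to fit spatial models. Their Corollary 4.6 bounds the error at one value of $\xi$ by $\varepsilon(n+1)$. To obtain an error of order one from that bound takes on the order of $n^2$ probe vectors, and the sharper bound of Cortinovis and Kressner [6] still takes on the order of $n$. Yet the experiment in [19] recovers the correct length scale of a large random field with 100 probes.

This suggests measuring an approximate likelihood by the conclusions drawn from it. How many products are needed for those conclusions to be nearly as good as the exact ones?

**Our contribution.** We answer this question up to a constant factor, measuring quality by the fraction of the information in the data that is lost.

Theorem 4.1 shows that a multilevel variant of SLQ, costing $O(\sqrt\kappa/\varepsilon)$ products per evaluation, loses at most a fraction $\varepsilon$. This holds for every measurable family in $\mathcal A_\kappa$ and every prior, when the data are drawn from the model. The family need not be smooth, identifiable, or low dimensional, and its matrices need not commute. The probes are drawn once and used for all $\xi$. The theorem also gives frequentist guarantees for the same function.

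Theorem 5.1 shows that $\Omega(\min\{n,\sqrt\kappa/\varepsilon\})$ products are necessary for every algorithm, in both the covariance and the precision case, provided $n$, $\kappa$, and $1/\varepsilon$ exceed absolute constants. Since $n$ products reveal a matrix completely, the two bounds match.

The upper bound rests on a comparison of computational and statistical errors. The error in a likelihood *difference* is controlled by $\varepsilon$ times the Bhattacharyya distance between the two Gaussian laws. It is therefore large only when the data separate the two laws by a much larger margin. The same comparison gives a weaker guarantee for unmodified SLQ (Corollary 4.5).

**Related works and comparison.** The closest earlier result is due to Stein, Chen, and Anitescu [18], who randomize the trace in the score equations. With $N$ probes and exact linear solves, they bound the variance inflation by $1+(\kappa+1)^2/(4N\kappa)$. They also observe that a symmetrized version, which uses a factor of the covariance matrix, achieves $1+1/N$. These are local statements about estimating equations. They do not provide a function with which distant parameters or different models can be compared.

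Dong et al. [8] apply SLQ to kernel learning, Wenger et al. [21] reduce its variance by preconditioning, and Lin et al. [14] study optimization with fixed probes. Potapczynski et al. [16] document the bias caused by stopping Lanczos early and remove it by random truncation. Auxiliary-variable Markov chains [15] avoid determinants by simulating from the model at each step. We know of no earlier guarantee for arbitrary families and priors at a cost per evaluation independent of $n$.

Several ingredients have precedents. Multilevel trace estimation over polynomial degrees is due to Hallman and Troester [12], and splitting a determinant by shifts goes back to Hasenbusch [13]. Matching the data term to the trace term is the principle behind proper scoring rules [9] and inversion-free estimating equations [1]. Lemma 4.2 is a multilevel form of the exponential metric increasing property [3]. The passage from exponential moments to risk bounds and confidence sets is classical [2, 17], as is the tempering of posteriors [22].

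Our lower bound uses the decomposition of a Wishart matrix under adaptive queries of Braverman et al. [4], which Chewi et al. [5] applied to the trace of the inverse. The lower bounds for spectral sums in [5, 7] account for the Krylov depth. The bound here contains the product of the depth $\sqrt\kappa$ and the sample size $1/\varepsilon$.

**Outline.** Section 2 describes the inference problems, and section 3 gives the algorithm. Section 4 states and proves the main theorem. Section 5 proves the lower bound.

## 2. Inference problems.

**2.1. Posterior distributions.** Let $\Pi$ be a prior, draw $\xi_0\sim\Pi$, and draw $z\sim P_{A(\xi_0)}$. The posterior is $\Pi_z(d\xi)\propto e^{\ell(\xi)}\Pi(d\xi)$. The information that the data carry about the parameter is

$$\mathcal I=\mathbb E\,\mathrm{KL}(\Pi_z\,\|\,\Pi).$$

Suppose an algorithm returns $\widehat\Pi$ in place of $\Pi_z$. Its expected logarithmic gain over the prior is

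$$\mathbb E\log\frac{d\widehat\Pi}{d\Pi}(\xi_0)=\mathcal I-\mathbb E\,\mathrm{KL}(\Pi_z\,\|\,\widehat\Pi). \tag{2}$$

Thus $\mathbb E\,\mathrm{KL}(\Pi_z\|\widehat\Pi)\le\varepsilon\mathcal I$ says that a fraction $1-\varepsilon$ of the information is retained. By Pinsker's inequality, the expected total variation error is then at most $\sqrt{\varepsilon\mathcal I/2}$.

**2.2. Penalized maximum likelihood.** Let $e^{x_1},\dots,e^{x_n}$ be the eigenvalues of $A_0^{-1}A$. For either sign of $\sigma$, the Bhattacharyya distance between the two laws is

$$h(A_0,A)=-\log\int\sqrt{dP_{A_0}\,dP_A}=\frac12\sum_{i=1}^n\log\cosh\frac{x_i}2. \tag{3}$$

For a countable family with weights $\Pi(\xi)>0$ summing to one, define

$$\mathcal R(A_0)=\inf_\xi\big[\mathrm{KL}(P_{A_0}\|P_{A(\xi)})+2\log(1/\Pi(\xi))\big].$$

If $z\sim P_{A_0}$, the maximizer $\hat\xi$ of $\ell(\xi)+2\log\Pi(\xi)$ satisfies $2\,\mathbb E\,h(A_0,A(\hat\xi))\le\mathcal R(A_0)$; see [2]. This is a standard source of convergence rates in model selection and nonparametric estimation.

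**2.3. Efficiency.** For a smooth objective $\hat\ell(\xi)$ whose gradient has mean zero at the true parameter, put $\Sigma=\mathbb E\,\nabla\hat\ell\,\nabla\hat\ell^\top$ and $\mathcal H=-\mathbb E\,\nabla^2\hat\ell$ there. As in [18], efficiency is measured by comparing $\mathcal H^{-1}\Sigma\mathcal H^{-1}$ with the inverse of the Fisher information $\mathcal F$.

## 3. Multilevel Lanczos quadrature.

We make two changes to SLQ. First, the logarithm is split into polynomial pieces of bounded oscillation, each with its own probes. Second, the function in the data term is altered to match the truncated logarithm.

Fix $\varepsilon\in(0,1)$ and set

$$N=\lceil500/\varepsilon\rceil,\qquad t_j=\kappa4^{-j},\qquad J=\min\{j:t_j\le1/N\}.$$

Define polynomials

$$Q_0=1,\qquad Q_{j+1}(t)=Q_j(t)\big(1-tQ_j(t)/t_j\big),\qquad R_j=3Q_j^2-2Q_j^3.$$

Then $\deg Q_j=2^j-1$ and $Q_j(0)=1$. By induction, $Q_j(\kappa\sin^2\vartheta)=\sin^2(2^j\vartheta)/(4^j\sin^2\vartheta)$, a normalized Fejér kernel. Hence

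$$0\le Q_j(t)\le\min\{1,t_j/t\},\qquad 0<t\le\kappa.$$

Write $R=R_J$ and $\rho=3/N^2$. It follows that

$$0\le R(t)\le\rho/t^2,\qquad 1\le t\le\kappa. \tag{4}$$

The integrands $g_0,\dots,g_{J-1}$ and $p$ are the antiderivatives, vanishing at zero, of

$$g_j'(t)=\frac{R_j(t)-R_{j+1}(t)}t,\qquad p'(t)=\sigma t^{\sigma-1}(1-R(t)). \tag{5}$$

They are polynomials, because $1-R_j=(1-Q_j)^2(1+2Q_j)$ is divisible by $t^2$. The sum $F=\sum_{j<J}g_j$ has $F'=(1-R)/t$. Thus $p$ and $F$ arise from $t^\sigma$ and $\log t$ by multiplying both derivatives by the same factor $1-R$.

Let $N_j=\lceil N\min\{1,t_j\}\rceil$. Draw independent Rademacher vectors $u_{jl}$, independently of the parameter and the data, and define

$$\hat\ell(A)=-\frac12z^\top p(A)z+\frac\sigma2\sum_{j=0}^{J-1}\frac1{N_j}\sum_{l=1}^{N_j}u_{jl}^\top g_j(A)u_{jl}. \tag{6}$$

If $T$ is the tridiagonal matrix from $m$ Lanczos steps on $(A,v)$, then $v^\top g(A)v=\|v\|^2g(T)_{11}$ for every polynomial $g$ of degree at most $2m-1$ [10]. We have $\deg g_j<6\cdot2^j$ and $\deg p<6\cdot2^{J-1}$, so Algorithm 1 evaluates (6) exactly.

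---

**Algorithm 1.** Gaussian log-likelihood by multilevel Lanczos quadrature.

**Input:** $A\in\mathcal A_\kappa$, data $z$, sign $\sigma$, and the probes $u_{jl}$, which are the same for every $A$.
**Output:** $\hat\ell(A)$.

1. Run $3\cdot2^{J-1}$ Lanczos steps on $(A,z)$ to obtain $T$. Set $\hat\ell=-\frac12\|z\|^2p(T)_{11}$.
2. For $j=0,\dots,J-1$ and $l=1,\dots,N_j$, run $3\cdot2^j$ Lanczos steps on $(A,u_{jl})$ to obtain $T$, and add $\frac{\sigma n}{2N_j}g_j(T)_{11}$ to $\hat\ell$.

---

**Computational cost.** For $j<J$ we have $Nt_j>1$, so $N_j\le2N\min\{1,t_j\}$. Since $2^j=\sqrt{\kappa/t_j}$, the number of products is at most

$$3\sqrt{\kappa N}+6N\sqrt\kappa\sum_j\min\{t_j^{-1/2},t_j^{1/2}\}\le27N\sqrt\kappa. \tag{7}$$

We have not tried to optimize the constants.

## 4. Analysis.

The main result is as follows. Probabilities and expectations are over both the data and the probes.

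**Theorem 4.1.** *Let $\xi\mapsto A(\xi)\in\mathcal A_\kappa$ be measurable, $\sigma\in\{-1,1\}$, $\varepsilon\in(0,1)$, and $\theta=1-\varepsilon/2$. Algorithm 1 uses $O(\sqrt\kappa/\varepsilon)$ products per evaluation, and its output has the following properties.*

(a) *For every prior $\Pi$, with $\xi_0\sim\Pi$ and $z\sim P_{A(\xi_0)}$, the distribution $\widehat\Pi(d\xi)\propto e^{\theta\hat\ell(\xi)}\Pi(d\xi)$ satisfies*
$$\mathbb E\,\mathrm{KL}(\Pi_z\,\|\,\widehat\Pi)\le\varepsilon\,\mathcal I.$$

(b) *Fix $\xi_0$, a prior $\Pi$, and $\alpha\in(0,1)$, and let $z\sim P_{A(\xi_0)}$. The set $\{\xi:e^{\theta\hat\ell(\xi)}>\alpha\int e^{\theta\hat\ell}\,d\Pi\}$ contains $\xi_0$ with probability at least $1-\alpha$.*

(c) *Let the family be countable, and let $z\sim P_{A_0}$ for some $A_0\in\mathcal A_\kappa$, not necessarily in the family. A maximizer $\hat\xi$ of $\hat\ell(\xi)+2\log\Pi(\xi)$ satisfies*
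$$2\,\mathbb E\,h(A_0,A(\hat\xi))\le\mathcal R(A_0)/(1-\varepsilon).$$

(d) *Let the family be $C^2$ near an interior point $\xi_0\in\mathbb R^d$ with nonsingular Fisher information, and let $z\sim P_{A(\xi_0)}$. Then $\mathbb E\nabla\hat\ell(\xi_0)=0$ and $\mathcal H^{-1}\Sigma\mathcal H^{-1}\preceq\mathcal F^{-1}/(1-\varepsilon)$.*

To prove the theorem, fix $A_0,A\in\mathcal A_\kappa$ and write $h=h(A_0,A)$, $\Delta\ell=\ell(A)-\ell(A_0)$, and $\Delta\hat\ell=\hat\ell(A)-\hat\ell(A_0)$. With $\mathbb E_u$ denoting expectation over the probes, split

$$\Delta\hat\ell=\Delta\ell+V+Y,\qquad V=\Delta\hat\ell-\mathbb E_u\Delta\hat\ell,\qquad Y=\mathbb E_u\Delta\hat\ell-\Delta\ell.$$

The sampling error $V$ does not depend on the data, and the truncation error $Y$ does not depend on the probes. We bound the exponential moments of each in terms of $h$ and then combine the bounds.

### 4.1. Elementary estimates.

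Let $(\lambda_i,y_i)$ and $(\mu_k,y_k')$ be orthonormal eigenpairs of $A$ and $A_0$, and put $w_{ik}=(y_i^\top y_k')^2$. For any functions $f$ and $g$,

$$\operatorname{tr}f(A)g(A_0)=\sum_{i,k}w_{ik}f(\lambda_i)g(\mu_k). \tag{8}$$

In particular $\|f(A)-f(A_0)\|_F^2=\sum w_{ik}(f(\lambda_i)-f(\mu_k))^2$, and so

$$|g'|\le cf'\text{ on }[1,\kappa]\quad\Longrightarrow\quad\|g(A)-g(A_0)\|_F\le c\,\|f(A)-f(A_0)\|_F. \tag{9}$$

Next put $B=A^{-1}$, $B_0=A_0^{-1}$, $M=(B+B_0)/2$, and $D=(B-B_0)/2$. The matrix $M^{-1/2}DM^{-1/2}$ has eigenvalues $-\tanh(x_i/2)$. Since $M\preceq I$ and $\tanh^2y\le2\log\cosh y$,

$$\|D\|_F\le\|M^{-1/2}D\|_F\le\|M^{-1/2}DM^{-1/2}\|_F\le2\sqrt h. \tag{10}$$

Finally, let $K$ be symmetric, $\zeta$ a standard Gaussian vector, and $u$ a Rademacher vector. Whenever the denominators are positive,

$$\log\mathbb E\,e^{\zeta^\top K\zeta-\operatorname{tr}K}\le\frac{\|K\|_F^2}{1-2\|K\|},\qquad \log\mathbb E\,e^{u^\top Ku-\operatorname{tr}K}\le\frac{(\pi^2/4)\|K\|_F^2}{1-\pi\|K\|}. \tag{11}$$

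The first bound follows by diagonalizing $K$ and using $-\frac12\log(1-2k)-k\le k^2/(1-2|k|)$. For the second, take $u=\operatorname{sign}\zeta$. Then $\mathbb E[\zeta^\top K\zeta-\operatorname{tr}K\mid u]=\frac2\pi(u^\top Ku-\operatorname{tr}K)$, and Jensen's inequality reduces it to the first.

### 4.2. Matrix increments and statistical distance.

The following lemma holds for all positive definite $A$ and $A_0$. Its constant depends neither on their condition numbers nor on the number of intervals.

**Lemma 4.2.** *Let $\Omega_j\subset(0,\infty)$ be disjoint intervals, and put*
$$\Delta_j=\int_{\Omega_j}\big[(A_0+\tau I)^{-1}-(A+\tau I)^{-1}\big]\,d\tau.$$
*Then $\|\Delta_j\|\le\max_i|x_i|$. If $\|\Delta_j\|\le\omega$ for all $j$, then*
$$\sum_j\|\Delta_j\|_F^2\le(16+4\omega)\,h.$$

*Proof.* Write $X=\log(A_0^{-1/2}AA_0^{-1/2})=\sum_ix_iv_iv_i^\top$ with orthonormal $v_i$. Put $U_s=A_0^{1/2}e^{sX/2}$ and $A_s=U_sU_s^\top$. Then $A_1=A$ and $dA_s/ds=U_sXU_s^\top$. Differentiating the resolvent gives $\Delta_j=\Phi_j(X)$, where

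$$\Phi_j(S)=\int_0^1\!\int_{\Omega_j}(A_s+\tau I)^{-1}U_sSU_s^\top(A_s+\tau I)^{-1}\,d\tau\,ds.$$

Each $\Phi_j$ preserves positive semidefiniteness. We have $\int_0^\infty(A_s+\tau I)^{-2}d\tau=A_s^{-1}$ and $U_s^\top A_s^{-1}U_s=I$. Therefore

$$\Phi_j(I)\preceq I,\qquad\sum_j\operatorname{tr}\Phi_j(S)\le\operatorname{tr}S\quad\text{for }S\succeq0.$$

Let $\delta$ be an eigenvalue of $\Delta_j$ with unit eigenvector $y$. Then $\delta=\sum_ic_ix_i$, where the numbers $c_i=y^\top\Phi_j(v_iv_i^\top)y$ are nonnegative and sum to at most one. This proves the first claim.

The function $\phi(x)=\log\cosh(x/2)$ is convex, nonnegative, and zero at the origin, so $\phi(\delta)\le\sum_ic_i\phi(x_i)$. Sum this over an orthonormal eigenbasis of $\Delta_j$ and then over $j$. The total coefficient of $\phi(x_i)$ is $\sum_j\operatorname{tr}\Phi_j(v_iv_i^\top)\le1$. Hence

$$\sum_j\operatorname{tr}\phi(\Delta_j)\le\sum_i\phi(x_i)=2h.$$

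For $y\ge0$ we have $(2+y)^2\le2(e^{2y}+1)$, which is equivalent to $\tanh y\ge1-4/(2+y)^2$. Integration gives $\log\cosh y\ge y^2/(2+y)$. Thus $\delta^2\le(8+2\omega)\phi(\delta)$ for $|\delta|\le\omega$, and the second claim follows. $\square$

### 4.3. Error of the trace estimator.

**Lemma 4.3.** *For $0\le\beta\le1$, we have $\log\mathbb E_ue^{\beta V}\le0.8\,\varepsilon\beta^2h$.*

*Proof.* The map $q\mapsto3q^2-2q^3$ is increasing and $\frac32$-Lipschitz on $[0,1]$, and $Q_j-Q_{j+1}=tQ_j^2/t_j$. Therefore

$$0\le g_j'(t)\le\frac3{2t_j}\min\{1,t_j/t\}^2,\qquad1\le t\le\kappa. \tag{12}$$

Put $\Gamma_j=g_j(A)-g_j(A_0)$. Its norm is at most $g_j(\kappa)-g_j(1)$, which by (12) is at most $3\min\{1,t_j\}$. So $\|\Gamma_j\|/N_j\le3/N$.

For the levels with $t_j\ge1$, take $\Omega_j=(t_j/4,t_j]$ in Lemma 4.2. Both resolvents lie between $0$ and $I/\tau$, so $\omega=\log4$ is admissible. We have $\Delta_j=f_j(A)-f_j(A_0)$, where

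$$f_j'(t)=\frac{3t_j/4}{(t+t_j/4)(t+t_j)}.$$

With $y=t/t_j$, (12) gives $g_j'/f_j'\le2\min\{1,y^{-2}\}(y+\frac14)(y+1)\le5$. By (9),

$$\sum_{t_j\ge1}\frac{\|\Gamma_j\|_F^2}{N_j}\le\frac{25(16+4\log4)h}N\le\frac{540\,h}N.$$

For the levels with $t_j<1$, apply (9) with $f(t)=-1/t$ and $c=3t_j/2$. By (10), $\|\Gamma_j\|_F^2\le36t_j^2h$, and so

$$\sum_{t_j<1}\frac{\|\Gamma_j\|_F^2}{N_j}\le\frac{36h}N\sum_{t_j<1}t_j\le\frac{48\,h}N.$$

Now apply (11) to each probe with $K=\beta\sigma\Gamma_j/(2N_j)$. Here $\pi\|K\|<0.01$, and independence gives

$$\log\mathbb E_ue^{\beta V}\le\frac{\pi^2\beta^2}{16\cdot0.99}\cdot\frac{588\,h}N\le\frac{400\,\beta^2h}N\le0.8\,\varepsilon\beta^2h.\qquad\square$$

### 4.4. Error of the polynomial truncation.

Each of the two terms in (6) can have a truncation error proportional to $n$. The matching in (5) makes these errors cancel to first order in the mean of a likelihood difference. We carry out the calculation under the Gaussian law midway between $P_{A_0}$ and $P_A$, where the remainder is essentially the error of a trapezoidal rule.

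**Lemma 4.4.** *If $z\sim P_{A_0}$ and $0\le\beta\rho\le1/100$, then*
$$\mathbb E\,e^{\Delta\ell/2+\beta Y}\le e^{-(1-11\beta\rho)h}.$$

*Proof.* The measure $e^{\Delta\ell/2}dP_{A_0}$ is $e^{-h}$ times $N(0,C)$, where $C=2(A^\sigma+A_0^\sigma)^{-1}$. Write $\mathbb E_C$ for expectation under this law. It suffices to show that $\log\mathbb E_Ce^{\beta Y}\le11\beta\rho h$.

Put $\psi(t)=-\int_t^\kappa\tau^{\sigma-1}R(\tau)\,d\tau$, and let $\Psi$ be an antiderivative of $R(t)/t$. By (5),

$$2\sigma Y=z^\top\big(\psi(A)-\psi(A_0)\big)z-\operatorname{tr}\big(\Psi(A)-\Psi(A_0)\big). \tag{13}$$

For $s\in[1/\kappa,1]$, define $H(s)=\psi(1/s)$ if $\sigma=1$, and $H(s)=s^{-2}\psi(1/s)$ if $\sigma=-1$. Write $t=1/s$. In the first case, (4) gives $|\psi(t)|\le\rho/t$, and $H'(s)=-t^2R(t)$. In the second, it gives $|\psi(t)|\le\rho/(3t^3)$, and $H'(s)=-2t^3\psi(t)-t^2R(t)$. In both cases

$$|H|\le\rho,\qquad|H'|\le2\rho.$$

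Let $G'=H$. Differentiation shows that $\Psi(1/s)=sH(s)-\sigma G(s)$ up to a constant.

*The mean.* If $\sigma=1$, then $\psi(A)=H(B)$ and $C=M-DM^{-1}D$. If $\sigma=-1$, then $\psi(A)=BH(B)B$, $C=M^{-1}$, and

$$BCB=B+D+DM^{-1}D,\qquad B_0CB_0=B_0-D+DM^{-1}D.$$

Substitution in (13) gives $2\,\mathbb E_CY=-(\tau_1+\tau_2)$ in both cases, where

$$\begin{aligned}\tau_1&=\operatorname{tr}\big[D(H(B)+H(B_0))\big]-\operatorname{tr}\big[G(B)-G(B_0)\big],\\ \tau_2&=\operatorname{tr}\big[DM^{-1}D\,(H(B)-H(B_0))\big].\end{aligned}$$

By (10), $|\tau_2|\le2\rho\|M^{-1/2}D\|_F^2\le8\rho h$. By (8), with $s_i=1/\lambda_i$ and $s_k'=1/\mu_k$,

$$\tau_1=\sum_{i,k}w_{ik}\left[\frac{s_i-s_k'}2\big(H(s_i)+H(s_k')\big)-\int_{s_k'}^{s_i}H(s)\,ds\right].$$

The bracket equals $\int_{s_k'}^{s_i}\big(s-\frac{s_i+s_k'}2\big)H'(s)\,ds$, so its absolute value is at most $\rho(s_i-s_k')^2/2$. Hence $|\tau_1|\le\frac\rho2\|B-B_0\|_F^2\le8\rho h$. We conclude that $|\mathbb E_CY|\le8\rho h$.

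*The fluctuation.* Under $N(0,C)$, the variable $Y-\mathbb E_CY$ has the law of $\frac\sigma2(\zeta^\top K\zeta-\operatorname{tr}K)$, where

$$K=UH(B)U^\top-U_0H(B_0)U_0^\top.$$

Here $U=U_0=C^{1/2}$ if $\sigma=1$, while $U=M^{-1/2}B$ and $U_0=M^{-1/2}B_0$ if $\sigma=-1$. In the first case $C\preceq I$. In the second, $BM^{-1}B\preceq2B\preceq2I$, and likewise for $B_0$. Thus $\|U\|,\|U_0\|\le\sqrt2$. By (9) and (10),

$$\|U-U_0\|_F\le4\sqrt h,\qquad\|H(B)-H(B_0)\|_F\le8\rho\sqrt h.$$

It follows that $\|K\|\le4\rho$. Changing one factor at a time gives $\|K\|_F\le(8\sqrt2+16)\rho\sqrt h\le28\rho\sqrt h$. By (11),

$$\log\mathbb E_Ce^{\beta Y}\le8\beta\rho h+\frac{196\,\beta^2\rho^2h}{1-4\beta\rho}\le11\beta\rho h.\qquad\square$$

### 4.5. Proof of Theorem 4.1.

The cost is given by (7). For the remaining claims, define

$$Z=\exp\big(\Delta\ell/2+\theta Y/\varepsilon+0.8\,h\big).$$

Note that $\theta=(1-\varepsilon)+\varepsilon/2$ and $\rho\le10^{-4}\varepsilon^2$. Lemma 4.3 with $\beta=\theta$ and Lemma 4.4 with $\beta=\theta/\varepsilon$ give

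$$\mathbb E_ue^{\theta\Delta\hat\ell}\le\big(e^{\Delta\ell}\big)^{1-\varepsilon}Z^\varepsilon,\qquad\mathbb E_{z\sim P_{A_0}}Z\le1. \tag{14}$$

We now take $A=A(\xi)$ and, except in part (c), $A_0=A(\xi_0)$. Both $|\ell|$ and $|\hat\ell|$ are bounded on $\mathcal A_\kappa$ by a multiple of $1+\|z\|^2$, so the logarithms below are integrable.

(a) We have $\mathcal I=-\mathbb E\log\int e^{\Delta\ell}d\Pi$, and by (2),

$$\mathbb E\,\mathrm{KL}(\Pi_z\|\widehat\Pi)=\mathcal I+\mathbb E\log\int e^{\theta\Delta\hat\ell}\,d\Pi.$$

Apply Jensen's inequality over the probes, then (14), and then Hölder's inequality for $\Pi$. This gives

$$\mathbb E\log\int e^{\theta\Delta\hat\ell}d\Pi\le(1-\varepsilon)\,\mathbb E\log\int e^{\Delta\ell}d\Pi+\varepsilon\,\mathbb E\log\int Z\,d\Pi.$$

The first term on the right is $-(1-\varepsilon)\mathcal I$. The second is nonpositive, by Jensen's inequality and $\mathbb EZ\le1$. This proves (a).

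(b) Since $\mathbb Ee^{\Delta\ell}=1$, Hölder's inequality and (14) give

$$\mathbb E\,e^{\theta\Delta\hat\ell}\le1\quad\text{for every }\xi. \tag{15}$$

The set misses $\xi_0$ exactly when $\int e^{\theta\Delta\hat\ell}d\Pi\ge1/\alpha$. By Markov's inequality, this has probability at most $\alpha$.

(c) By (5) and (8),

$$-\mathbb E\,\Delta\hat\ell=\frac12\sum_{i,k}w_{ik}\int_{\mu_k}^{\lambda_i}(1-R(t))\,\sigma\big((t/\mu_k)^\sigma-1\big)\frac{dt}t.$$

With $R$ replaced by zero, this is $\mathrm{KL}(P_{A_0}\|P_A)$. The factor $\sigma((t/\mu_k)^\sigma-1)$ has the sign of $t-\mu_k$, and $0\le R\le\rho$. Therefore

$$(1-\rho)\,\mathrm{KL}(P_{A_0}\|P_A)\le-\mathbb E\,\Delta\hat\ell\le\mathrm{KL}(P_{A_0}\|P_A). \tag{16}$$

Lemmas 4.3 and 4.4 with $\beta=1/2$ give $\mathbb Ee^{\Delta\hat\ell/2}\le e^{-(1-\varepsilon)h}$. Hence

$$\mathbb E\sum_\xi\Pi(\xi)\exp\big(\Delta\hat\ell(\xi)/2+(1-\varepsilon)h(A_0,A(\xi))\big)\le1.$$

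Keep only the term $\xi=\hat\xi$ and apply Jensen's inequality to obtain

$$2(1-\varepsilon)\,\mathbb E\,h(A_0,A(\hat\xi))\le-\mathbb E\big[\Delta\hat\ell(\hat\xi)+2\log\Pi(\hat\xi)\big].$$

Replacing $\hat\xi$ by any fixed $\xi$ can only increase the right side. The upper bound in (16) then gives (c).

(d) The function $\xi\mapsto\mathbb Ee^{\theta\Delta\hat\ell}$ is a finite average of Gaussian integrals, and near $\xi_0$ it can be differentiated twice under the expectation. By (15) it has a maximum at $\xi_0$. Hence $\mathbb E\nabla\hat\ell=0$ and $\theta\Sigma\preceq\mathcal H$. Taking Hessians at $\xi_0$ in (16), where all three expressions vanish, gives $\mathcal H\succeq(1-\rho)\mathcal F$. Thus

$$\mathcal H^{-1}\Sigma\mathcal H^{-1}\preceq\theta^{-1}\mathcal H^{-1}\preceq\frac{\mathcal F^{-1}}{\theta(1-\rho)}\preceq\frac{\mathcal F^{-1}}{1-\varepsilon}.\qquad\square$$

### 4.6. Bounds for unmodified SLQ.

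The argument also applies to the estimator of [19] when the same probes are used for every $\xi$. Put

$$\tilde\ell(A)=-\frac12z^\top A^\sigma z+\frac\sigma{2n_v}\sum_{l=1}^{n_v}u_l^\top\log(A)\,u_l.$$

**Corollary 4.5.** *Let the matrices $A(\xi)$ be positive definite, with $A(\xi)\preceq e^LA(\xi')$ for all $\xi,\xi'$. If $n_v\ge(10+5L)/\varepsilon$, then Theorem 4.1(a) holds with $\tilde\ell$ in place of $\hat\ell$.*

*If the family lies in $\mathcal A_\kappa$, one may take $L=\log\kappa$. In that case, for $\delta\in(0,\frac12)$, evaluating each quadratic form with $m=O(\sqrt\kappa\log(\kappa n/\delta))$ Lanczos steps adds at most $\delta$ to the bound.*

*Proof.* Use Lemma 4.2 with the single interval $(0,\infty)$, for which the increment is $\log A-\log A_0$ and $\omega=L$ is admissible. By (11), the sampling error $V$ of $\tilde\ell$ satisfies

$$\log\mathbb E_ue^{\theta V}\le\frac{(\pi^2/4)(4+L)}{n_v-\pi L/2}\,h\le\varepsilon h.$$

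So (14) holds with $Z=e^{\Delta\ell/2+h}$, and the proof of (a) applies.

Let $E_m$ be the larger of the best uniform approximation errors of degree $2m-1$ for $\log t$ and $t^\sigma$ on $[1,\kappa]$. Gauss quadrature changes $\tilde\ell$ by at most $E_m(\|z\|^2+n)$, uniformly in $\xi$. It changes $\log(d\widehat\Pi/d\Pi)$ by at most twice as much. Since $\mathbb E\|z\|^2\le\kappa n$, the bound grows by at most $4\kappa nE_m$. The Bernstein ellipse estimate $E_m\le(2\kappa)^{O(1)}e^{-cm/\sqrt\kappa}$, with $c>0$ absolute, completes the proof. $\square$

The number of probes here depends only on how far the matrices are from one another. Each of them may be arbitrarily ill-conditioned.

## 5. A matching lower bound.

We now allow any randomized algorithm that sees $z$ and multiplies matrices of the family by adaptively chosen vectors. All other computation is free.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0,\kappa_0,n_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\kappa\ge\kappa_0$, $n\ge n_0$, and $\sigma\in\{-1,1\}$. Suppose an algorithm uses at most $q$ products and, for every pair $A_+,A_-\in\mathcal A_\kappa$ with the uniform prior, returns $\widehat\Pi$ with*
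$$\mathbb E\,\mathrm{KL}(\Pi_z\|\widehat\Pi)\le\varepsilon.$$
*Then $q\ge c\min\{n,\sqrt\kappa/\varepsilon\}$.*

For two matrices $\mathcal I\le\log2$, so this requirement is weaker than the guarantee of Theorem 4.1(a). To prove the theorem, we show that an accurate posterior reveals the number of degrees of freedom of a Wishart matrix, while each product says very little about that number.

### 5.1. Queries to a Wishart matrix.

Let $\mathcal W_n(\nu)$ denote the law of $W=GG^\top$, where $G$ is an $n\times\nu$ standard Gaussian matrix.

**Lemma 5.2.** *Let $a,b\ge2$ and $n\ge\max\{a,4\}$ be integers, and let $q\le n/2$. An algorithm receives $y\sim N(0,W^{-\sigma})$ and makes $q$ adaptive products with $W$. The Kullback–Leibler divergence between the laws of its observations under $W\sim\mathcal W_n(n+a)$ and under $W\sim\mathcal W_n(n+a+b)$ is at most $b^2/(2a)+b^2q/n$.*

*Proof.* Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, we have

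$$\mathrm{KL}(\chi_k^2\|\chi_{k+b}^2)\le b^2/(2k),\qquad k\ge2. \tag{17}$$

First suppose that there is no data vector. Condition on the algorithm's random seed, and assume without loss of generality that its queries are orthonormal. By rotational invariance, take the first query to be $e_1$. As in [4], write

$$W=\begin{pmatrix}w&\sqrt w\,\zeta^\top\\ \sqrt w\,\zeta&\zeta\zeta^\top+W_1\end{pmatrix},$$

where $w\sim\chi^2_\nu$, $\zeta\sim N(0,I_{n-1})$, and $W_1\sim\mathcal W_{n-1}(\nu-1)$ are independent. The first answer is equivalent to $(w,\zeta)$, and later queries are equivalent to queries to $W_1$. By induction and the chain rule, for $\nu\ge n$ the divergence between $\nu$ and $\nu+b$ degrees of freedom is at most

$$\sum_{i<q}\mathrm{KL}(\chi^2_{\nu-i}\|\chi^2_{\nu-i+b})\le b^2q/n.$$

Now include the data, with $\nu$ equal to $n+a$ or $n+a+b$.

If $\sigma=-1$, write $y=Gv$ with $v\sim N(0,I_\nu)$ independent of $G$. Rotating the columns of $G$ gives $y=\|v\|g$ and $W=gg^\top+W'$, where $g\sim N(0,I_n)$, $\|v\|^2\sim\chi^2_\nu$, and $W'\sim\mathcal W_n(\nu-1)$ are independent. Reveal $g$ and $\|v\|$ to the algorithm. By (17) this contributes at most $b^2/(2a)$. Products with $W$ are then equivalent to products with $W'$.

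If $\sigma=1$, the joint density of $(W,y)$ is proportional to

$$\det(W)^{(\nu-n)/2}\exp\big(-\tfrac12\operatorname{tr}W(I+yy^\top)\big).$$

Hence $W'=(I+yy^\top)^{1/2}W(I+yy^\top)^{1/2}$ has law $\mathcal W_n(\nu+1)$ and is independent of $y$. The density of $y$ is proportional to $(1+\|y\|^2)^{-(\nu+1)/2}$. This is the law of a standard Gaussian vector divided by the square root of an independent $\chi^2_{\nu-n+1}$ variable. By (17), $y$ contributes at most $b^2/(2a)$. Products with $W$ are again equivalent to products with $W'$.

In both cases, apply the first part of the proof to $W'$ and use the chain rule. $\square$

We also need four known facts. For $W\sim\mathcal W_n(n+a)$ with $n\ge2$ and $a\ge4$, the moment formulas for the inverse Wishart distribution [20] give

$$\mathbb E\operatorname{tr}W^{-1}=\frac n{a-1},\qquad\operatorname{Var}\operatorname{tr}W^{-1}=\frac{2n(n+a-1)}{a(a-1)^2(a-3)}. \tag{18}$$

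By [11, Propositions 10.1 and 10.2],

$$\mathbb E\|W\|^{1/2}\le\sqrt n+\sqrt{n+a},\qquad\mathbb E\|W^{-1}\|^{1/2}\le\frac{e\sqrt{n+a}}a. \tag{19}$$

### 5.2. Proof of Theorem 5.1.

All constants below, including those in $O(\cdot)$, are absolute. We first treat the dimension $n=\lfloor c_0a_0\sqrt\kappa\rfloor$, where $a_0=\lceil1/\varepsilon\rceil$ and $c_0\le1/2$ is small. Taking $\kappa_0$ large ensures that $n\ge2a_0$.

*The instance.* Let $a\in[a_0,2a_0]$ be an integer, $W\sim\mathcal W_n(n+a)$, and $A=nW/(c_1a_0^2)$. Choose first $c_1$ and then $c_0$ sufficiently small. By (18), (19), and the inequalities of Markov and Chebyshev, with probability at least $0.99$,

$$2I\preceq A\preceq\tfrac\kappa2I,\qquad|\operatorname{tr}A^{-1}-m_a|\le C_1,\qquad\text{where }m_a=\frac{c_1a_0^2}{a-1}. \tag{20}$$

Fix a matrix $A$ satisfying (20). Then $\|A^{-1}\|_F^2\le\operatorname{tr}A^{-1}=O(a_0)$. Put

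$$A_\pm=A\pm\eta I,\qquad\eta=c_2/\sqrt{a_0}\le1.$$

Both matrices lie in $\mathcal A_\kappa$, and a product with either costs one product with $A$. Also $\mathrm{KL}(P_A\|P_{A_\pm})=O(\eta^2\|A^{-1}\|_F^2)=O(c_2^2)$. We fix $c_2$ so that both laws $P_{A_\pm}$ are within $0.001$ of $P_A$ in total variation.

*The posterior determines the log-odds.* Let $z$ be drawn from the mixture of $P_{A_+}$ and $P_{A_-}$. The mean of $|2\Pi_z(+)-1|$ is the total variation distance between these laws, which is at most $0.002$. So $\Pi_z(+)\in[0.4,0.6]$ with probability at least $0.99$.

By the hypothesis and the inequalities of Markov and Pinsker, $|\widehat\Pi(+)-\Pi_z(+)|\le\sqrt{50\varepsilon}$ with probability at least $0.99$. When both events occur and $\varepsilon_0$ is small, the log-odds of $\widehat\Pi$ are within $O(\sqrt\varepsilon)=O(\eta)$ of

$$\Lambda=\ell(A_+)-\ell(A_-).$$

If $z$ is instead drawn from $P_A$, as we assume from now on, this still holds with probability at least $0.97$.

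*The log-odds determine $\operatorname{tr}A^{-1}$.* We have

$$2\Lambda=\sigma\log\frac{\det A_+}{\det A_-}-z^\top(A_+^\sigma-A_-^\sigma)z,$$

and

$$\log\frac{\det A_+}{\det A_-}=2\eta\operatorname{tr}A^{-1}+O(\eta^3\operatorname{tr}A^{-3})=2\eta\operatorname{tr}A^{-1}+O(\eta).$$

If $\sigma=1$, the quadratic form equals $2\eta\|z\|^2$ and is known.

If $\sigma=-1$, let $Q$ be the first polynomial $Q_j$ of section 3 with $t_j\le1/4$. It has degree $O(\sqrt\kappa)$, and $0\le Q(t)\le1/(4t)$ on $[1,\kappa]$. Replace $1/t$ by the polynomial $(1-Q(t)^k)/t$. The resulting error in $z^\top A_\pm^{-1}z$ is nonnegative, with mean

$$\operatorname{tr}\big(AA_\pm^{-1}Q(A_\pm)^k\big)\le4^{1-k}\operatorname{tr}A^{-1}=O(4^{-k}a_0).$$

For a suitable $k=O(\log(1/\varepsilon))$, both errors are at most $\eta$ with probability at least $0.98$.

In either case, using

$$q'=q+O\big(\sqrt\kappa\log(1/\varepsilon)\big)$$

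products, we obtain $\operatorname{tr}A^{-1}$ with error $O(1)$. We run this procedure on every $A$, stopping it after $q'$ products. Allowing for the failure of (20), it estimates $m_a$ to within a constant $C_2$ with probability at least $0.9$. Neither the procedure nor $C_2$ depends on $a\in[a_0,2a_0]$.

*The number of products.* Fix an integer $b\ge2$ with $c_1b/2>2C_2$, and take $\varepsilon_0\le b^{-2}$. Then $b\le a_0$ and $m_{a_0}-m_{a_0+b}\ge c_1b/2$. The procedure therefore distinguishes $a=a_0$ from $a=a_0+b$ with probability at least $0.9$ under each hypothesis. The two laws of its observations have total variation distance at least $0.8$, so by Pinsker's inequality their divergence exceeds one.

The data $z$ are a known multiple of the vector $y$ in Lemma 5.2. Hence either $q'>n/2$ or

$$1\le\frac{b^2}{2a_0}+\frac{b^2q'}n\le\frac12+\frac{b^2q'}n.$$

In both cases $q'\ge n/(2b^2)=\Omega(\sqrt\kappa/\varepsilon)$. For small $\varepsilon_0$, the difference $q'-q$ is at most half of this bound. Thus $q=\Omega(\sqrt\kappa/\varepsilon)$.

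*Other dimensions.* Let $n\ge n_0=\sqrt{\kappa_0}/\varepsilon_0$. Choose $\kappa'\in[\kappa_0,\kappa]$ and $\varepsilon'\in[\varepsilon,\varepsilon_0]$ with $\sqrt{\kappa'}/\varepsilon'=\min\{n,\sqrt\kappa/\varepsilon\}$. The instance for $(\kappa',\varepsilon')$ has dimension at most $n$. Pad both matrices with the same identity block. The extra data coordinates can be simulated and do not affect the posterior, so the bound just proved applies. $\square$

**Comparison of bounds.** Table 1 collects the results. The notation $\tilde O$ hides logarithmic factors. The first two rows show what the cited bounds prescribe for an error of order one, which is more than the $n$ products needed to read the matrix.

**Table 1.** *Guarantees and cost per evaluation.*

| Method | Guarantee | Cost |
|---|---|---|
| SLQ [19] | error $O(1)$ at one $\xi$ | $\tilde O(n^2\sqrt\kappa)$ products |
| SLQ [6] | error $O(1)$ at one $\xi$ | $\tilde O(n\sqrt\kappa)$ products |
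| Stochastic score [18] | local efficiency $1-\varepsilon$ | $O(\kappa/\varepsilon)$ solves, or $O(1/\varepsilon)$ given a factor of $A$ |
| SLQ, Corollary 4.5 | information loss $\varepsilon\mathcal I+\delta$ | $O(\varepsilon^{-1}\sqrt\kappa\log(2\kappa)\log(\kappa n/\delta))$ products |
| Algorithm 1, Theorem 4.1 | information loss $\varepsilon\mathcal I$ | $O(\sqrt\kappa/\varepsilon)$ products |
| Any algorithm, Theorem 5.1 | information loss $\varepsilon\mathcal I$ | $\Omega(\min\{n,\sqrt\kappa/\varepsilon\})$ products |

## 6. Conclusions.

For zero-mean Gaussian models with eigenvalues in $[1,\kappa]$, retaining a fraction $1-\varepsilon$ of the information in the data takes $\Theta(\min\{n,\sqrt\kappa/\varepsilon\})$ matrix-vector products per likelihood evaluation in the worst case, once $n$, $\kappa$, and $1/\varepsilon$ exceed absolute constants. A multilevel form of SLQ with fixed probes attains the bound $\sqrt\kappa/\varepsilon$ for all families and priors at once.

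The analysis assumes exact arithmetic and a known spectral interval. It does not bound the number of evaluations that an optimizer or sampler will request. The constants in Algorithm 1 were chosen for ease of proof, and we have not tested it numerically.

## REFERENCES

[1] M. Anitescu, J. Chen, and M. L. Stein, *An inversion-free estimating equations approach for Gaussian process models*, J. Comput. Graph. Statist., 26 (2017), pp. 98–107.

[2] A. R. Barron, C. Huang, J. Q. Li, and X. Luo, *The MDL principle, penalized likelihoods, and statistical risk*, in Festschrift in Honor of Jorma Rissanen, Tampere, 2008.

[3] R. Bhatia, *On the exponential metric increasing property*, Linear Algebra Appl., 375 (2003), pp. 211–220.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Conference on Learning Theory, 2020.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

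[6] A. Cortinovis and D. Kressner, *On randomized trace estimates for indefinite matrices with an application to determinants*, Found. Comput. Math., 22 (2022), pp. 875–903.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] K. Dong, D. Eriksson, H. Nickisch, D. Bindel, and A. G. Wilson, *Scalable log determinants for Gaussian process kernel learning*, in Advances in Neural Information Processing Systems, 2017.

[9] T. Gneiting and A. E. Raftery, *Strictly proper scoring rules, prediction, and estimation*, J. Amer. Statist. Assoc., 102 (2007), pp. 359–378.

[10] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton, NJ, 2009.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

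[12] E. Hallman and D. Troester, *A multilevel approach to stochastic trace estimation*, Linear Algebra Appl., 638 (2022), pp. 125–149.

[13] M. Hasenbusch, *Speeding up the hybrid Monte Carlo algorithm for dynamical fermions*, Phys. Lett. B, 519 (2001), pp. 177–182.

[14] J. A. Lin, S. Padhy, B. Mlodozeniec, and J. M. Hernández-Lobato, *Warm start marginal likelihood optimisation for iterative Gaussian processes*, preprint, 2024.

[15] I. Murray, Z. Ghahramani, and D. J. C. MacKay, *MCMC for doubly-intractable distributions*, in Uncertainty in Artificial Intelligence, 2006.

[16] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, and J. P. Cunningham, *Bias-free scalable Gaussian processes via randomized truncations*, in International Conference on Machine Learning, 2021.

[17] H. Robbins, *Statistical methods related to the law of the iterated logarithm*, Ann. Math. Statist., 41 (1970), pp. 1397–1409.

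[18] M. L. Stein, J. Chen, and M. Anitescu, *Stochastic approximation of score functions for Gaussian processes*, Ann. Appl. Stat., 7 (2013), pp. 1162–1191.

[19] S. Ubaru, J. Chen, and Y. Saad, *Fast estimation of $\operatorname{tr}(f(A))$ via stochastic Lanczos quadrature*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1075–1099.

[20] D. von Rosen, *Moments for the inverted Wishart distribution*, Scand. J. Statist., 15 (1988), pp. 97–109.

[21] J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, and J. R. Gardner, *Preconditioning for scalable Gaussian process hyperparameter optimization*, in International Conference on Machine Learning, 2022.

[22] T. Zhang, *From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation*, Ann. Statist., 34 (2006), pp. 2180–2210.
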